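\documentclass[journal]{IEEEtran}
\usepackage{amsmath, amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newenvironment{pf}[1][Proof]{\par\medskip\noindent{\bf #1. }}{\hfill\rule{2mm}{2mm}\par\medskip}
\newcommand{\rem}[1]{\par\medskip\noindent{\bf Remark} {\em (#1).} }
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\e}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Pl}{\mathrm{Pl}}
\newcommand{\Aff}{\mathrm{Aff}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
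\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Ind}{Ind}

\begin{document}
\title{Uncertainty principles and Kashin's theorem on groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the finite groups $G$ on which Kashin's theorem holds for partial Fourier matrices. A tight frame of bounded redundancy which is an orbit of $G$ can give every vector a Kashin representation of bounded level if and only if the irreducible representations of dimension at least $c\log|G|$ carry a positive part of the Plancherel measure. When the typical dimension is $L^{-1}\log |G|$, the best level lies between $L^{1/7}$ and $L^{1/2+o(1)}$. For a compact Lie group, $L_2(G)$ splits into two orthogonal translation invariant subspaces on which the $L_1$ and $L_2$ norms are equivalent exactly when the Lie algebra is semisimple. The positive results come from a general theorem that turns a randomized vector quantizer into an uncertainty principle.
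\end{abstract}

\begin{IEEEkeywords}
Group frames, Kashin's representations, partial Fourier matrices, uncertainty principles
\end{IEEEkeywords}

\section{Introduction}

A vector is easiest to quantize and to transmit when none of its coefficients matters much more than the others. Let $(u_i)_{i=1}^N$ be a tight frame in $\C^n$, normalized so that the matrix $U$ with columns $u_i$ has orthonormal rows. An expansion
\begin{equation}\label{kashin}
x=\sum_{i=1}^N a_iu_i,\qquad \max_i|a_i|\le \frac{K}{\sqrt N}\,|x|,
\end{equation}
where $|x|$ is the Euclidean norm, is called a {\em Kashin representation of level $K$}. By Kashin's theorem \cite{K,GG}, a random frame has such an expansion for every $x$, with $K$ depending only on the redundancy $N/n>1$.

Lyubarskii and Vershynin \cite{LV} showed that these expansions are very stable under rounding and corruption of the coefficients. They also showed how to compute them by repeated truncation, provided $U$ satisfies the {\em uncertainty principle} with some parameters $\eta,\delta\in(0,1)$:
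\begin{equation}\label{UP}
|Uy|\le\eta|y|\quad\text{if $y$ has at most $\delta N$ nonzero entries.}
\end{equation}

The frames one would most like to use are partial Fourier matrices. They respect translations, all their coefficients play the same role, and they often have fast transforms. Whether Kashin's theorem holds for them is raised in \cite[Section IV-A]{LV} under the name of the $\Lambda_1$ problem. For the Walsh and trigonometric systems the answer is negative \cite{GMPT,BF}, and the known positive results lose a power of $\log N$.

The question makes sense for the Fourier transform on any group. In this paper we answer it for all finite groups and all compact Lie groups. We prove the following:

(a) Kashin's theorem holds on a finite group $G$ exactly when a positive proportion of its Fourier coefficients belong to irreducible representations of dimension at least $c\log|G|$. Below this threshold the best level grows polynomially with the deficit.

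(b) Above the threshold, random partial Fourier matrices satisfy \eqref{UP} with $\eta$ and $\delta$ independent of $N$, so the algorithm of \cite{LV} applies to them.

(c) On a compact semisimple Lie group such as $SU(2)$, all of $L_2(G)$ has a translation invariant Kashin splitting. No other compact Lie group has one.

In \cite{LV} an uncertainty principle is used to build a quantizer. Our method goes in the opposite direction. We show that a good randomized quantizer for matrices of low rank forces an uncertainty principle. The proof combines truncation of singular values with a martingale inequality and relative entropy, and it loses no logarithmic factors.

Section~\ref{s:results} describes frames generated by groups and states the main theorems. Section~\ref{s:principle} contains the passage from quantizers to uncertainty principles. In Section~\ref{s:upper} we review earlier work and prove the positive results. The negative results are proved in Section~\ref{s:lower}. Throughout, $C$ and $c$ are positive absolute constants, and logarithms are natural.

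\section{Kashin's representations on groups}\label{s:results}

\subsection{Group frames and invariant subspaces}

Let $G$ be a compact group, possibly finite. The norms $\|f\|_p$ refer to the Haar probability measure. We write $\widehat G$ for the set of classes of irreducible unitary representations, $d_\rho$ for the dimension of $\rho\in\widehat G$, and
$$\hat f(\rho)=\int_G f(g)\rho(g)^*\,dg .$$
The word {\em character} will always mean a continuous one-dimensional representation.

For $\Sigma\subseteq\widehat G$, let $\HH_\Sigma$ be the Hilbert space of families $A=(A_\rho)_{\rho\in\Sigma}$ of $d_\rho\times d_\rho$ matrices, with
$$\ip AB=\sum_{\rho\in\Sigma}d_\rho\tr(A_\rho B_\rho^*),\qquad |A|^2=\ip AA .$$
Families are multiplied coordinatewise. The inverse Fourier transform $A^\vee(g)=\sum_\rho d_\rho\tr(A_\rho\rho(g))$ embeds $\HH_\Sigma$ isometrically in $L_2(G)$.

A closed subspace of $L_2(G)$ is {\em invariant} if left translations preserve it. By the Peter--Weyl theorem, the invariant subspaces are the spaces
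$$E(\Sigma,Q)=\{A^\vee:\ A\in\HH_\Sigma,\ QA=0\},$$
where $Q=(Q_\rho)$ is a family of orthogonal projections. The {\em spectrum} of this space consists of those $\rho\in\Sigma$ with $Q_\rho\neq\id$. In bases that diagonalize the $Q_\rho$, the space is spanned by the entries of some of the columns of the matrices $\rho(g)$. The {\em level} of a subspace $E$ is the least $K\le\infty$ such that
$$\|f\|_2\le K\|f\|_1\quad\text{for all } f\in E .$$

Now let $G$ have finite order $N\ge2$. A {\em $G$-frame} is a tight frame of the form $u_g=T(g)u$, $g\in G$, where $T$ is a unitary representation on $\C^n$. Its {\em level} is the least $K$ for which every $x$ has an expansion \eqref{kashin}.

\begin{observation}\label{dictionary}
$G$-frames in $\C^n$ correspond to invariant subspaces of dimension $n$, and the correspondence preserves the level.
\end{observation}

\begin{pf}
The functions $f_x(g)=\ip x{u_g}$ form an invariant subspace. Conversely, projecting the standard basis of $\ell_2(G)$ onto an invariant subspace gives a $G$-frame. By the separation theorem, \eqref{kashin} is solvable for all $x$ if and only if $|x|\le KN^{-1/2}\sum_g|\ip x{u_g}|$ for all $x$. Since $|x|=\sqrt N\|f_x\|_2$, this says that $\|f_x\|_2\le K\|f_x\|_1$.
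\end{pf}

Thus, in suitable bases, the matrix of a $G$-frame is formed by rows of the unitary Fourier matrix $\big(\sqrt{d_\rho/N}\,\overline{\rho_{ij}(g)}\big)$, where a row $(\rho,i,j)$ is kept or deleted according to $(\rho,j)$. These are our {\em partial Fourier matrices}. For abelian $G$ they are the usual ones.

\subsection{Finite groups}

The Plancherel measure gives mass $d_\rho^2/N$ to $\rho$. For $L\ge1$ put
$$\Pl_G(L)=\frac1N\sum\Big\{d_\rho^2:\ d_\rho\ge \frac{\log N}{L}\Big\}.$$
Our main result says that this quantity determines, up to an arbitrarily small error, how large a $G$-frame of given level can be.

\begin{theorem}[Kashin's theorem on finite groups]\label{main}
Let $G$ be a group of order $N\ge2$, and let $L\ge1$, $\mu\in(0,1)$.

(a) There is a $G$-frame in dimension $n\ge(\Pl_G(L)-\mu)N$ with level
$$K\le C\mu^{-7}L^{1/2}\log^{5/2}(2L).$$

(b) Every $G$-frame in dimension $n\ge(\Pl_G(L)+\mu)N$ has level
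$$K\ge cL^{1/7}/\log(2/\mu).$$
\end{theorem}

\medskip
The next statement follows at once.

\begin{corollary}[Criterion]
A sequence of finite groups $G_j$ has $G_j$-frames of bounded redundancy and bounded level if and only if $\inf_j\Pl_{G_j}(L)>0$ for some $L$. The redundancy can be made arbitrarily close to $1$ if and only if $\inf_j\Pl_{G_j}(L)\to1$ as $L\to\infty$.
\end{corollary}

\medskip
\noindent{\bf Examples.}
1. Suppose that $G$ has no nontrivial abelian normal subgroup. This covers all nonabelian simple groups and the symmetric groups $S_m$, $m\ge5$. Then $|\widehat G|\le\sqrt N$ by \cite[Theorem 10]{GR}, so $\Pl_G(1)\ge1-\log^2N/\sqrt N$. Hence for every $\mu$ there is a $G$-frame with $n\ge(1-\mu)N$ and $K\le C\mu^{-7}$. (If $\log^2N/\sqrt N>\mu/2$, an orthonormal basis already has this level.)

2. Abelian and dihedral groups have $d_\rho\le2$, so bounded redundancy forces $K$ to be at least a power of $\log N$. In contrast, dihedral groups do carry asymptotically good binary codes \cite{BM}.

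3. For a prime $\ell\ge5$, the group $\Aff_\ell$ of affine bijections of $\mathbb F_\ell$ has order $\ell(\ell-1)$ and an irreducible representation of dimension $\ell-1$. Kashin's theorem therefore holds on $\Aff_\ell\times\Z_M$ as long as $\log M=O(\ell)$, and it fails when $\log M/\ell\to\infty$.

\rem{Sharpness}
The exponent $1/2$ in (a) cannot be lowered; see Section~\ref{s:sharp}. We do not know the best exponent in (b). The dependence on $\mu$ in (a) is not optimal, and the frames are random rather than explicit.

\subsection{Compact groups}

The infinite-dimensional form of Kashin's theorem says that $L_2[0,1]$ is an orthogonal sum of two subspaces of finite level; see \cite[Chapter 7]{Pi}. We say that $G$ has an {\em invariant Kashin splitting} if there is an invariant $E\subseteq L_2(G)$ such that both $E$ and $E^\perp$ have finite level.

\begin{theorem}[Invariant splittings]\label{compact}
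Let $G$ be a compact group.

(a) Suppose that for some $C_0$ and all $d\ge1$ there are at most $e^{C_0d}$ irreducible representations of dimension at most $d$. Then $G$ has an invariant Kashin splitting.

(b) If an open subgroup of $G$ has infinitely many characters, then $G$ has no invariant Kashin splitting.
\end{theorem}

\begin{corollary}
A compact Lie group has an invariant Kashin splitting if and only if its Lie algebra is semisimple.
\end{corollary}

\begin{pf}
Let $G^0$ be the identity component. If it is not semisimple, it maps onto the circle, and (b) applies. If it is semisimple, Weyl's dimension formula shows that it has polynomially many irreducible representations of dimension at most $d$. Each of them lies under at most $[G:G^0]$ irreducible representations of $G$, so (a) applies.
\end{pf}

\rem{Homogeneous spaces}
The projection onto $E$ commutes with left translations, so the splitting restricts to $L_2(H\backslash G)$ for every closed subgroup $H$. For instance, $L_2(S^m)$ with $m\ge2$ is an orthogonal sum of two subspaces of finite level, each spanned by spherical harmonics.

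\section{From quantizers to uncertainty principles}\label{s:principle}

\subsection{Randomized quantizers}

In this section $\Sigma$ is finite and $\HH=\HH_\Sigma$. Let $\|A\|=\max_\rho\|A_\rho\|$ be the operator norm, and let $\BB$ be its unit ball. The number of degrees of freedom of $A$ is comparable to
$$R(A)=\sum_\rho d_\rho\rank A_\rho .$$

Let $Y\subseteq\HH$ be a linear subspace with a norm $\|\cdot\|_Y$. We assume that $\|F\|\le\|F\|_Y$ and that, for some $q\ge2$,
\begin{equation}\label{convex}
\frac{\|F+F'\|_Y^2+\|F-F'\|_Y^2}{2}\ge\|F\|_Y^2+\frac1q\|F'\|_Y^2 .
\end{equation}
Inequality \eqref{convex} holds in $L_p$ when $1/p+1/q=1$, see \cite{BCL}, and it passes to subspaces and quotients. For $B\in\HH$ put
$$\|B\|_*=\sup\{|\ip BF|:\ F\in Y,\ \|F\|_Y\le1\}.$$
We denote relative entropy by $\KL(\cdot\,\|\,\cdot)$.

\begin{definition}
A {\em quantizer} for $Y$ with {\em rate} $s$ and {\em noise} $\kappa$ assigns measurably to each $A\in\BB$ the law $\nu_A$ of a random element $\tilde A\in\HH$, so that $\sup_A\E|\tilde A|^2<\infty$ and
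\begin{gather*}
\E\tilde A=A,\qquad \E\|\tilde A-A\|_*^2\le\kappa^2R(A),\\
\KL(\nu_A\,\|\,\nu)\le sR(A)+1 .
\end{gather*}
Here $\nu$ is a probability measure that does not depend on $A$.
\end{definition}

\medskip
Informally, the quantizer spends $s$ units of information per degree of freedom. The rate may be far below $1$.

\begin{theorem}[Quantizer to uncertainty principle]\label{principle}
Suppose that $Y$ has a quantizer with rate $s$ and noise $\kappa$. Let $Q=(Q_\rho)$ be a random family of orthogonal projections such that
\begin{equation}\label{laplace}
\E\exp\big(a|B|^2-b|QB|^2\big)\le1\quad\text{for all }B\in\BB,
\end{equation}
where $0<100s\le a\le b$. Let $u\ge1$. Then, with probability at least $1-e^{-u}$, every $F\in Y$ satisfies
$$|F|\le\Big(\frac{300\,b\kappa\sqrt q}{a}+8\sqrt{\frac ua}\,\Big)\|F\|_Y+10\sqrt{\frac ba}\,|QF| .$$
\end{theorem}

\medskip
The idea is as follows. If a bad $F$ exists, we cut it into layers according to its singular values and quantize the layers one at a time. Uniform convexity shows that each layer is almost determined by the quantized layers up to that one. But these carry little information about $Q$. So a layer cannot be much closer to the kernel of $Q$ than a fixed element of $\HH$ is.

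\subsection{Truncation of singular values}

Fix $\e>0$. For $k\ge1$ let $\lambda_k=2^{-k}\e$ and
$$\psi_k(x)=\min(x,2\lambda_k)-\min(x,\lambda_k),\qquad x\ge0 .$$
For $F\in\HH$, we obtain $\psi_k(F)$ by applying $\psi_k$ to the singular values of each $F_\rho$ and keeping the singular vectors.

\begin{lemma}[Truncation]\label{truncation}
(a) For all $F,F'\in\HH$,
$$|\psi_k(F)-\psi_k(F')|^2\le\mathrm{Re}\,\ip{\psi_k(F)-\psi_k(F')}{F-F'}.$$

(b) Let $|F|=1$, $\|F\|\le\e$ and $A_k=\psi_k(F)$. Then $A_k/\lambda_k\in\BB$, and for every family of projections $Q$,
\begin{gather*}
\sum_k|A_k|^2\ge\frac1{12},\qquad\sum_k\lambda_k^2R(A_k)\le\frac43,\\
\sum_k|QA_k|^2\le|QF|^2 .
\end{gather*}
\end{lemma}

\begin{pf}
(a) Extend $\psi=\psi_k$ to an odd function. It is nondecreasing and $1$-Lipschitz, so
$$(\psi(x)-\psi(x'))^2\le(\psi(x)-\psi(x'))(x-x').$$
Let $X,X'$ be Hermitian matrices with eigenvalues $x_i,x'_j$ and orthonormal eigenvectors $e_i,e'_j$. Apply the last inequality to $x_i,x'_j$ and sum with the weights $|\ip{e_i}{e'_j}|^2$. This gives
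$$\|\psi(X)-\psi(X')\|_\HS^2\le\tr\big((\psi(X)-\psi(X'))(X-X')\big).$$
Now take $X=\left(\begin{smallmatrix}0&F_\rho\\F_\rho^*&0\end{smallmatrix}\right)$, define $X'$ likewise, and sum over $\rho$ with weights $d_\rho$.

(b) A nonzero singular value $x$ lies in $(\lambda_j,2\lambda_j]$ for some $j\ge1$. Then $\psi_k(x)=0$ for $k<j$, and $\psi_k(x)=\lambda_k$ for $k>j$. The first two bounds follow from
$$\sum_{k>j}\lambda_k^2=\frac{\lambda_j^2}3\ge\frac{x^2}{12},\qquad\sum_{k\ge j}\lambda_k^2\le\frac{4x^2}3 .$$
Since $\sum_k\psi_k(x)=x$, we have $\sum_kA_kA_k^*\le FF^*$. This gives the third bound.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{principle}]
Let $1/\e$ be the coefficient of $\|F\|_Y$ in the theorem. If the conclusion fails for $Q$, then there is $F\in Y$ with
\begin{equation}\label{bad}
|F|=1,\qquad\|F\|_Y\le\e,\qquad|QF|^2\le\frac a{100b}.
\end{equation}
Suppose that such an $F$ exists with probability greater than $e^{-u}$. From now on we condition $Q$ on this event. The pairs $(Q,F)$ satisfying \eqref{bad} form a compact set, so we can choose $F$ as a Borel function of $Q$.

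Put $A_k=\psi_k(F)$. Given $Q$, draw $Z_1,Z_2,\dots$ independently, so that $Z_k/\lambda_k$ has the law $\nu_{A_k/\lambda_k}$. Let $\FF_k=\sigma(Z_1,\dots,Z_k)$, with $\FF_0$ trivial, and define
\begin{gather*}
F_k=\E[F\mid\FF_k],\qquad B_k=\E[A_k\mid\FF_k],\\
\Delta=\sum_{k\ge1}\E|A_k-B_k|^2 .
\end{gather*}

{\em Step 1: the layers are almost determined.}
Apply \eqref{convex} to the midpoint and the half-difference of $F_k$ and $F_{k-1}$. By Jensen's inequality, the expected squared norm of the midpoint is at least $\E\|F_{k-1}\|_Y^2$. Hence
$$\E\|F_k\|_Y^2\ge\E\|F_{k-1}\|_Y^2+\frac1{2q}\E\|F_k-F_{k-1}\|_Y^2 .$$
Summing over $k$, we get
\begin{equation}\label{cotype}
\sum_{k\ge1}\E\|F_k-F_{k-1}\|_Y^2\le2q\e^2 .
\end{equation}

Use Lemma~\ref{truncation}(a) with $F'$ a conditionally independent copy of $F$ given $\FF_k$. After taking expectations it reads
$$\E|A_k-B_k|^2\le\mathrm{Re}\,\E\ip{A_k}{F-F_k}.$$
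Since $Z_k$ is $\FF_k$-measurable, $\E\ip{Z_k}{F-F_k}=0$. Also, $A_k-Z_k$ has mean zero given $Q,Z_1,\dots,Z_{k-1}$, and so $\E\ip{A_k-Z_k}{F-F_{k-1}}=0$. These two facts give the key identity
$$\E\ip{A_k}{F-F_k}=\E\ip{Z_k-A_k}{F_k-F_{k-1}} .$$
We have $\E\|Z_k-A_k\|_*^2\le\kappa^2\lambda_k^2\,\E R(A_k)$. The Cauchy--Schwarz inequality, Lemma~\ref{truncation}(b) and \eqref{cotype} now yield
\begin{equation}\label{Delta}
\Delta\le\big(\tfrac43\kappa^2\big)^{1/2}(2q\e^2)^{1/2}\le2\kappa\sqrt q\,\e .
\end{equation}

{\em Step 2: the layers carry little information.}
Compare the law of $(Q,Z_1/\lambda_1,\dots,Z_k/\lambda_k)$ with the product of the unconditioned law of $Q$ and $k$ copies of $\nu$. By the chain rule, the relative entropy is at most
$$I_k=u+\sum_{l\le k}\big(s\,\E R(A_l)+1\big).$$
We can write $B_k/\lambda_k$ as an everywhere defined Borel function of $Z_1,\dots,Z_k$ with values in $\BB$. Put
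$$\Phi=\lambda_k^{-2}\big(a|B_k|^2-b|QB_k|^2\big).$$
By \eqref{laplace}, the mean of $e^\Phi$ under the product measure is at most $1$. The entropy inequality $\int\Phi\,dP\le\KL(P\|P')+\log\int e^\Phi dP'$ therefore gives
\begin{equation}\label{DV}
a\,\E|B_k|^2-b\,\E|QB_k|^2\le\lambda_k^2I_k .
\end{equation}

We sum \eqref{DV} over $k$. On the right, $\sum_{k\ge l}\lambda_k^2=\frac43\lambda_l^2$ and Lemma~\ref{truncation}(b) give
$$\sum_k\lambda_k^2I_k\le\frac{u\e^2}3+\frac{16s}9+\frac{4\e^2}9\le2s+u\e^2 .$$
On the left we use
\begin{align*}
\E|B_k|^2&=\E|A_k|^2-\E|A_k-B_k|^2,\\
|QB_k|^2&\le2|QA_k|^2+2|A_k-B_k|^2 .
\end{align*}
With Lemma~\ref{truncation}(b), \eqref{bad} and $a\le b$, we arrive at
$$\frac a{12}\le3b\Delta+\frac a{50}+2s+u\e^2 .$$
By \eqref{Delta} and the choice of $\e$, each of the four terms on the right is at most $a/50$. This is a contradiction.
\end{pf}

\rem{History}
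Uniform convexity of $L_p$ is also the basis of the selection theorems in \cite{T,GMPT}, which are proved by majorizing measures. Step 1 takes the place of the duality of entropy numbers \cite{BPST} used there. A different compression argument for scalar orthonormal systems is given in \cite{BIK}. Bounding a supremum by information revealed scale by scale goes back at least to \cite{AAV}. The functions $\psi_k$ are differences of the truncations used in \cite{LV}, applied here to singular values.

\section{Partial Fourier matrices of bounded level}\label{s:upper}

\subsection{Earlier results}

For uniformly bounded orthonormal systems, Bourgain and Talagrand \cite{T} selected a small fixed proportion of the functions with level $O(\sqrt{\log N\log\log N})$. Gu\'edon, Mendelson, Pajor and Tomczak-Jaegermann \cite{GMPT} reached every proportion, with level $O(\sqrt{\log N}(\log\log N)^{5/2})$. For abelian groups, Theorem~\ref{main}(a) reduces to this bound. The appendix of \cite{GMPT} contains Bourgain's lower bound $c\sqrt{\log N}$ for the Walsh system. The uncertainty principle for partial Fourier matrices in \cite[Theorem 4.3]{LV} has $\delta=c\mu^2/\log^4N$ at redundancy $1+\mu$.

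The functions $\sqrt{d_\rho}\,\rho_{ij}$ are not uniformly bounded in general, so these results give little on nonabelian groups. Restricted isometry estimates for random convolutions and for orbits of representations are proved in \cite{KMR,GF}, again with logarithmic factors. We know of no earlier proof that a sequence of groups has invariant subspaces of proportional dimension and bounded level.

\subsection{Random invariant subspaces}

We say that $\Sigma\subseteq\widehat G$ has {\em growth at most $L$} if
$$\sum_{\rho\in\Sigma}e^{-Ld_\rho}\le\frac12 .$$
A sum of the same kind governs the norm of a Gaussian Cayley matrix \cite{BKMZ}. A {\em uniform} projection is one whose range is uniformly distributed among the subspaces of a given dimension.

\begin{theorem}[Random invariant subspaces]\label{random}
Let $G$ be compact and let $\Sigma$ have growth at most $L$. Let $Q_\rho$, $\rho\in\Sigma$, be independent uniform projections with $\rank Q_\rho\ge\mu d_\rho$, where $\mu\in(0,1]$. Let $q\ge2$, $1/p+1/q=1$ and $u\ge1$. Then, with probability at least $1-e^{-u}$, every $f\in L_p(G)$ satisfies
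$$|\hat f|\le Ce^{100L/\mu}\Big(\frac{q^{3/2}\sqrt u}{\mu^2}\,\|f\|_p+\frac{|Q\hat f|}{\sqrt\mu}\Big).$$
Here $\hat f$ is restricted to $\Sigma$.
\end{theorem}

\medskip
We need to construct a quantizer and to verify \eqref{laplace}. The quantizer factors each block and adds strong noise to both factors. It also keeps each block only with probability $\theta$, as in Maurey's empirical method.

Fix $t,\theta\in(0,1]$. For $A\in\BB$ and $r=\rank A_\rho$, choose measurably a factorization $A_\rho=V_\rho W_\rho^*$ into $d_\rho\times r$ matrices of operator norm at most $1$. Define
\begin{equation}\label{quantizer}
\tilde A_\rho=\frac{\xi_\rho}\theta\,(V_\rho+\Gamma_\rho)(W_\rho+\Gamma'_\rho)^* .
\end{equation}
Here $\xi_\rho\in\{0,1\}$ has mean $\theta$. The $d_\rho\times r$ matrices $\Gamma_\rho,\Gamma'_\rho$ have centered complex Gaussian entries of variance $1/(td_\rho)$. All these variables are independent, and so $\E\tilde A=A$.

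\begin{lemma}[Quantizer]\label{quant}
Let $\Sigma$ be finite, with growth at most $L$. There is a probability measure $\nu$ such that the law of \eqref{quantizer} satisfies
$$\KL(\nu_A\,\|\,\nu)\le\theta(L+2t)R(A)+1\quad\text{for all }A\in\BB .$$
Moreover:

(a) if $\theta=1$, then $\E\|(\tilde A-A)^\vee\|_q^2\le Cq^2t^{-2}R(A)$ for $q\ge2$;

(b) if $t=1$, then $\E\|\tilde A_\rho-A_\rho\|_\HS^2\le4\theta^{-1}\rank A_\rho$.
\end{lemma}

\begin{pf}
We work with one block and drop the index $\rho$. Let $w=e^{-Ld}\le1/2$. The reference measure on this block chooses $j\ge0$ with probability $(1-w)w^j$. It then outputs $\theta^{-1}\Gamma\Gamma'^*$, with $d\times j$ Gaussian matrices as above; the output is $0$ if $j=0$. Let $\nu$ be the product of these measures over the blocks.

Given $\xi=0$, the relative entropy in this block is at most $-\log(1-w)\le2w$. Given $\xi=1$, it is at most the relative entropy of the triple $(r,V+\Gamma,W+\Gamma')$, which equals
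$$\log\frac1{(1-w)w^r}+td\big(\|V\|_\HS^2+\|W\|_\HS^2\big).$$
This is at most $2w+(L+2t)dr$. We average over $\xi$, using convexity of relative entropy, and sum over the blocks. Since $\sum2w\le1$, the first claim follows.

(a) We have $\tilde A-A=\Gamma W^*+V\Gamma'^*+\Gamma\Gamma'^*$, and the three terms are uncorrelated. Since $\rho(g)$ is unitary, for every $g$
$$\E\big|d\tr((\tilde A-A)\rho(g))\big|^2\le\frac{2dr}t+\frac{dr}{t^2}\le\frac{3dr}{t^2}.$$
The blocks are independent. Hence $(\tilde A-A)^\vee(g)$ has second moment at most $3R(A)/t^2$, for every $g$. It is a Gaussian polynomial of degree two, so its $q$-th moment norm is at most $Cq$ times its second moment norm \cite[Theorem 5.10]{J}. Integrating the $q$-th power over $g$ and using Jensen's inequality gives (a).

(b) Each of $A$, $\Gamma W^*$, $V\Gamma'^*$, $\Gamma\Gamma'^*$ has mean squared Hilbert--Schmidt norm at most $r$. So $\E\|\tilde A\|_\HS^2\le4r/\theta$.
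\end{pf}

\begin{lemma}[Uniform projections]\label{haar}
Let $Q$ be a uniform projection of rank $m\ge\mu d$ in $\C^d$. Let $a>0$ and $b=64e^{a/\mu}$. Then every $d\times d$ matrix $B$ with $\|B\|\le1$ satisfies
$$\E\exp\big(-bd\|QB\|_\HS^2\big)\le\exp\big(-ad\|B\|_\HS^2\big).$$
\end{lemma}

\begin{pf}
The logarithm of the ratio of the two sides is a convex function of $P=BB^*$ on the set $0\le P\le\id$. So we may assume that $P$ is a projection, of rank $r\ge1$.

Realize $Q$ as the projection onto the range of $\Gamma^*$, where $\Gamma$ is an $m\times d$ standard complex Gaussian matrix. Since $\E\|\Gamma\|\le2\sqrt{2d}$, the event $\|\Gamma\|^2\le32d$ has probability at least $1/2$. By unitary invariance it is independent of $Q$. On this event $d\tr(QP)\ge\|\Gamma P\|_\HS^2/32$. Now $\|\Gamma P\|_\HS^2$ is a sum of $mr$ independent exponential variables. Hence the left side is at most
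$$2(1+b/32)^{-mr}\le(b/64)^{-mr}\le e^{-adr}.$$
\end{pf}

\begin{pf}[Proof of Theorem~\ref{random}]
First let $\Sigma$ be finite. Take $Y=\HH_\Sigma$ with the quotient norm
$$\|F\|_Y=\inf\{\|f\|_p:\ \hat f=F\text{ on }\Sigma\}.$$
It satisfies \eqref{convex}, it dominates the operator norm, and $\|B\|_*\le\|B^\vee\|_q$. Lemma~\ref{quant} with $\theta=1$, $t=\mu$ gives a quantizer with $s=L+2\mu$ and $\kappa=Cq/\mu$. By Lemma~\ref{haar} and independence, \eqref{laplace} holds with $a=100s$ and $b=64e^{a/\mu}$. Since $a\ge200\mu$ and $b=Ce^{100L/\mu}$, Theorem~\ref{principle} gives the result.

In general $\Sigma$ is countable, and we exhaust it by finite sets. With probability at least $1-e^{-u}$ the inequality holds for infinitely many of these sets. It then holds for $\Sigma$.
\end{pf}

To pass from $L_p$ to $L_1$ we use H\"older's inequality $\|f\|_p\le\|f\|_1^{1-2/q}\|f\|_2^{2/q}$. For $q>2$ and $f\in L_2$ it shows that
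\begin{equation}\label{holder}
\|f\|_2\le K_p\|f\|_p\ \ \text{implies}\ \ \|f\|_2\le K_p^{q/(q-2)}\|f\|_1 .
\end{equation}

\begin{pf}[Proof of Theorem~\ref{compact}(a)]
The set $\Sigma=\{\rho:d_\rho\ge2\}$ has growth at most $C_0+2$. Let $Q_\rho$ be independent uniform projections of rank $\lfloor d_\rho/2\rfloor$. Theorem~\ref{random} applies with $\mu=1/3$ and $q=4$ both to $Q$ and to $\id-Q$. Use \eqref{holder} and let $u\to\infty$. Almost surely, the orthogonal spaces $E(\Sigma,Q)$ and $E(\Sigma,\id-Q)$ both have finite level.

It remains to add the finitely many characters of $G$ to the first space. The orthogonal projection onto their span is bounded from $L_1$ to $L_2$, so the level stays finite.
\end{pf}

\subsection{The uncertainty principle on finite groups}

\begin{theorem}[UP for partial Fourier matrices]\label{UPthm}
Let $G$ have order $N$, let $\mu\in(0,1/3)$, and let
$$\Sigma=\{\rho:\ d_\rho\ge\mu^{-1}\log(2N)\}.$$
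Let $Q_\rho$ be independent uniform projections of rank $\lceil\mu d_\rho\rceil$. The partial Fourier matrix $U$ of $E(\Sigma,Q)$ has at least $(1-2\mu)\sum_{\rho\in\Sigma}d_\rho^2$ rows. With probability at least $0.99$, it satisfies \eqref{UP} with
$$\eta=1-c\mu,\qquad\delta=\frac{c\mu^4}{\log^3(2/\mu)} .$$
\end{theorem}

\begin{pf}
The number of rows follows from $\lceil\mu d_\rho\rceil\le2\mu d_\rho$. Since $|\Sigma|\le N$, the growth of $\Sigma$ is at most $\mu$. Let $P=U^*U$ be the projection onto $E(\Sigma,Q)$. Then $\|f-Pf\|_2$ bounds both $|Q\hat f|$ and the norm of the part of $f$ with spectrum outside $\Sigma$.

If $f$ has at most $\delta N$ nonzero values, then $\|f\|_p\le\delta^{1/2-1/q}\|f\|_2$. Theorem~\ref{random} with $u=5$ gives
$$\|f\|_2\le\frac{Cq^{3/2}}{\mu^2}\,\delta^{1/2-1/q}\|f\|_2+\frac C{\sqrt\mu}\|f-Pf\|_2 .$$
Take $q=4+\log(1/\mu)$ and $\delta=c\mu^4q^{-3}$. For small $c$, the first term is at most $\|f\|_2/2$. Thus $\|f-Pf\|_2^2\ge c\mu\|f\|_2^2$, which is \eqref{UP}.
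\end{pf}

\rem{Computing the coefficients}
Under \eqref{UP}, the algorithm of \cite[Theorem 3.5]{LV} produces a representation of level $(1-\eta)^{-1}\delta^{-1/2}$, with relative error $\eta^r$ after $r$ rounds. Each round multiplies once by $U$ and once by $U^*$. Here the level is $O(\mu^{-3}\log^{3/2}(2/\mu))$, and the algorithm commutes with the action of $G$.

For example, let $G=\Aff_\ell\times\Z_M$, where $\ell$ is a prime of order $\mu^{-1}\log N$ with $\ell-1\ge\mu^{-1}\log(2N)$. Then $n\ge(1-3\mu)N$. The representation of dimension $\ell-1$ is monomial. So a multiplication by $U$ or $U^*$ consists of fast Fourier transforms along $\Z_M$ and $O(\ell^3)$ operations for each of the $M$ frequencies. One round costs $O(\mu^{-1}N\log N)$ operations.

\subsection{Below the threshold}

The bound in Theorem~\ref{random} is exponential in $L$. To reduce it to $\sqrt L$ we apply Theorem~\ref{principle} twice: first inside each representation, and then across representations.

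\begin{pf}[Proof of Theorem~\ref{main}(a)]
Let $\Sigma=\{\rho:d_\rho\ge L^{-1}\log N\}$. It has growth at most $2L$, because $N\cdot N^{-2}\le1/2$. Put
$$\mu_0=\mu/3,\qquad q=2+\log(2L/\mu),\qquad 1/p+1/q=1 .$$
Call $\rho\in\Sigma$ {\em large} if $d_\rho\ge1/\mu_0$, and {\em small} otherwise. For large $\rho$ let $m_\rho=\lfloor\mu_0d_\rho\rfloor\ge\mu_0d_\rho/2$.

{\em Step 1: one representation at a time.}
If $\rho$ is large, the set $\{\rho\}$ has growth at most $\mu_0$. Theorem~\ref{random} provides a projection $Q'_\rho$ of rank $m_\rho$ such that every $f$ with $Q'_\rho\hat f(\rho)=0$ satisfies
\begin{equation}\label{local}
\sqrt{d_\rho}\,\|\hat f(\rho)\|_\HS\le K_0\|f\|_p,\qquad K_0=Cq^{3/2}\mu^{-2}.
\end{equation}
There is no restriction here on the other Fourier coefficients of $f$. If $\rho$ is small, put $Q'_\rho=0$. Then \eqref{local} still holds, since its left side is at most $d_\rho\|f\|_1$.

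Fix these projections, and let
$$Y=\{F\in\HH_\Sigma:\ Q'F=0\},\qquad\|F\|_Y=\|F^\vee\|_p .$$
By \eqref{local}, $\|B\|_*\le K_0|B|$ whenever $B$ has only one nonzero block.

{\em Step 2: a quantizer for $Y$.}
Use \eqref{quantizer} with $t=1$. Its rate is at most $s=4\theta L$. The dual of $Y$ is a quotient of $L_q$, so it has type $2$ with constant $C\sqrt q$. The blocks of $\tilde A-A$ are independent and centered. By symmetrization and Lemma~\ref{quant}(b),
\begin{align*}
\E\|\tilde A-A\|_*^2&\le CqK_0^2\sum_\rho d_\rho\,\E\|\tilde A_\rho-A_\rho\|_\HS^2\\
&\le CqK_0^2\,\theta^{-1}R(A).
\end{align*}
So the noise is $\kappa=CK_0\sqrt{q/\theta}$.

{\em Step 3: a second family of projections.}
Choose $Q_\rho$ independently. For large $\rho$, it is uniform of rank $m_\rho$. For small $\rho$, it equals $\id$ with probability $\mu_0$ and $0$ otherwise. We claim that \eqref{laplace} holds with
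$$a=\mu_0^3/2,\qquad b=64e .$$
For a large block this follows from Lemma~\ref{haar}. For a small block, $x=d_\rho\|B_\rho\|_\HS^2$ is at most $\mu_0^{-2}$. By concavity $1-e^{-x}\ge\mu_0^2x/2$, and so
$$\E e^{-bd_\rho\|Q_\rho B_\rho\|_\HS^2}\le1-\mu_0(1-e^{-x})\le e^{-ax}.$$

Take $\theta=a/(400L)$ and apply Theorem~\ref{principle} with $u=1$. With probability greater than $1/2$, every $f$ in the invariant space
$$E=\{F^\vee:\ F\in\HH_\Sigma,\ Q'F=QF=0\}$$
satisfies $\|f\|_2\le K_p\|f\|_p$, where
$$K_p=Ca^{-3/2}qK_0\sqrt L=C\mu^{-13/2}q^{5/2}\sqrt L .$$
By Markov's inequality, $\sum_\rho d_\rho\rank Q_\rho\le2\mu_0N$ with probability at least $1/2$. Fix $Q$ with both properties. Then $\dim E\ge(\Pl_G(L)-3\mu_0)N$.

Our choice of $q$ gives $K_p^{2/(q-2)}\le C$ and $q^{5/2}\le C\mu^{-1/2}\log^{5/2}(2L)$. Now \eqref{holder} and Observation~\ref{dictionary} complete the proof.
\end{pf}

\section{Groups with many small representations}\label{s:lower}

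The lower bounds extend Bourgain's argument for the Walsh system \cite[Appendix]{GMPT}. We find in $E$ many functions that are close to modulations of one function, and we combine them into a product with small $L_1$ norm. The additional difficulty is that $G$ itself may have no nontrivial characters to modulate by.

\subsection{Cubes of characters}

For elements $\chi_0,\dots,\chi_k$ of an abelian group and $J\subseteq\{1,\dots,k\}$, write $\chi_J=\chi_0\prod_{j\in J}\chi_j$. If these $2^k$ elements are distinct, we call them a {\em $k$-cube}. The next lemma is a form of Szemer\'edi's cube lemma.

\begin{lemma}[Cubes]\label{cube}
Let $S$ be a subset of an abelian group with $|SS^{-1}|\le n$ and $|S|\ge\alpha n$. If $n(\alpha/2)^{2^k}\ge3^k$, then $S$ contains a $k$-cube.
\end{lemma}

\begin{pf}
We construct sets $S_i\subseteq S$ with $|S_i|\ge2n(\alpha/2)^{2^i}$, starting from $S_0=S$. For $i<k$ we have $|S_i|\ge2\cdot3^i$. So at least $|S_i|^2/2$ pairs $x,y\in S_i$ have a quotient $yx^{-1}$ that is not of the form $\prod_{j=1}^i\chi_j^{e_j}$ with $e_j\in\{0,\pm1\}$. Some quotient $\chi_{i+1}$ occurs for at least $|S_i|^2/(2n)$ of these pairs. Put $S_{i+1}=\{x\in S_i:x\chi_{i+1}\in S_i\}$. At the end, take any $\chi_0\in S_k$.
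\end{pf}

Let $I$ be an open subgroup of $G$, with right cosets $It_1,\dots,It_m$, and let $\tau\in\widehat I$. We extend a character $\chi$ of $I$ to a function on $G$ by $\tilde\chi(ht_i)=\chi(h)$ for $h\in I$. For $v=(v_1,\dots,v_m)$ with $v_i\in\C^{d_\tau}$, put
$$\phi_v(ht_i)=\sqrt{md_\tau}\,\ip{\tau(h)v_i}{e_1}.$$
By Schur's orthogonality relations, $\|\phi_v\|_2=|v|$. They also show that $\tilde\chi\phi_v\perp\tilde\chi'\phi_{v'}$ whenever $\tau\chi$ and $\tau\chi'$ are inequivalent.

\begin{lemma}[Products]\label{product}
Let $(\chi_J)$ be a $k$-cube of characters of $I$ such that the representations $\tau\chi_J$ are pairwise inequivalent. Let $v$ and $v_J$ be unit vectors with $|v_J-v|\le2^{-k}$. If a subspace $E$ contains all the functions $\tilde\chi_J\phi_{v_J}$, then its level is at least $2^{0.15k-1}$.
\end{lemma}

\begin{pf}
For $\omega_1,\dots,\omega_k$ on the unit circle, put
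\begin{align*}
f&=\sum_J\Big(\prod_{j\in J}\omega_j\Big)\tilde\chi_J\phi_{v_J}\in E,\\
f_0&=\tilde\chi_0\phi_v\prod_{j=1}^k(1+\omega_j\tilde\chi_j).
\end{align*}
By orthogonality, $\|f\|_2=2^{k/2}$ and $\|f-f_0\|_2\le2^{-k/2}$. For independent uniform $\omega_j$ we have $\E\|f_0\|_1\le(4/\pi)^k$. So for some choice of the $\omega_j$,
$$\frac{\|f\|_1}{\|f\|_2}\le\Big(\frac{2\sqrt2}\pi\Big)^k+2^{-k}\le2\cdot2^{-0.15k}.$$
\end{pf}

\begin{pf}[Proof of Theorem~\ref{compact}(b)]
Let $I$ be the given subgroup, let $\tau$ be trivial, and let $E$ be invariant. The functions $\tilde\chi\phi_v$, $v\in\C^m$, are exactly the solutions of $f(hg)=\chi(h)f(g)$, $h\in I$. The projection onto $E$ commutes with left translations, so it preserves this space. Thus for each $\chi$ there is a unit vector $v_\chi$ such that $\tilde\chi\phi_{v_\chi}$ lies in $E$ or in $E^\perp$.

Fix $k$ and a finite $2^{-k}$-net of the unit sphere of $\C^m$. Color $\chi$ according to which of the two cases occurs and to the nearest net point to $v_\chi$. An infinite abelian group has arbitrarily large finite subsets $T$ with $|TT^{-1}|\le2|T|$, namely progressions or finite subgroups. Lemma~\ref{cube}, applied to the largest color class in a large $T$, gives a $k$-cube of one color. By Lemma~\ref{product}, $E$ or $E^\perp$ has level at least $2^{0.15k-1}$. Since $k$ is arbitrary, they cannot both have finite level.
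\end{pf}

\subsection{Finding characters in a subgroup}

For finite groups we must first produce the subgroup $I$. We write $H'$ for the commutator subgroup of $H$.

\begin{lemma}[Twists]\label{twists}
Let $G$ have order $N$, and let $r\ge1$. Let $\Lambda\subseteq\widehat G$ consist of at least $Ne^{-r}$ representations, each of dimension at most $e^r$. Then there are a subgroup $I$, a representation $\tau\in\widehat I$ and a set $S$ of at least $Ne^{-Cr^4}$ characters of $I$ such that the representations $\Ind_I^G(\tau\chi)$, $\chi\in S$, are distinct elements of $\Lambda$.
\end{lemma}

\medskip
We use two facts about a finite group $H$.

(i) If all conjugacy classes of $H$ have at most $m$ elements, then $|H'|\le m^{(3+5\log_2m)/2}$. This is a theorem of Neumann and Vaughan-Lee \cite{NVL}.

(ii) Under multiplication by characters, $\widehat H$ has at most $|H'|$ orbits. Indeed, suppose that the restrictions of $\sigma_1,\sigma_2\in\widehat H$ to $H'$ have a common constituent. By Frobenius reciprocity, $\sigma_2$ occurs in $\Ind_{H'}^H(\sigma_1|_{H'})=\bigoplus_\chi\sigma_1\chi$. So there are at most $|\widehat{H'}|$ orbits.

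The first step of the proof is P.~M.~Neumann's theorem on commuting probability \cite{N}, with the explicit bounds that we need.

\begin{pf}[Proof of Lemma~\ref{twists}]
{\em Step 1: a large subgroup with few commutators.}
Let $M=2e^r$, and let $X$ be the set of elements whose conjugacy class $g^G$ has size at most $M$. Since
$$\frac{2N}M\le|\widehat G|=\sum_{g\in G}\frac1{|g^G|}\le|X|+\frac NM,$$
we have $|X|\ge N/M$. The set $X$ is symmetric, contains the identity and is closed under conjugation. It generates a normal subgroup $H$ of index at most $M$.

We build subgroups $T_i$ of $H$, starting from the trivial group $T_0$. If $T_iX^2\ne H$, there is $g\in X^3\setminus T_iX^2$; otherwise $T_iX^2$ would be closed under right multiplication by $X$. The sets $T_iX$ and $T_igX=T_iXg$ are disjoint and of equal size. So $T_{i+1}=\langle T_i,g\rangle$ satisfies $|T_{i+1}X|\ge2|T_iX|$. The process therefore stops with $H=T_jX^2$ for some $j\le\log_2M$.

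Every element of $H$ thus lies in a subgroup generated by $3j+2$ elements of $X$. Its centralizer has index at most $M^{3j+2}\le e^{Cr^2}$. By (i), $|H'|\le e^{Cr^4}$.

{\em Step 2: a common inertia group.}
By Clifford theory \cite[Theorem 6.11]{Is}, each $\rho\in\Lambda$ is induced from some $\tau\in\widehat I$, where $H\le I\le G$ and $\tau|_H$ is a multiple of an $I$-invariant $\sigma\in\widehat H$. Every subgroup of $G/H$ has at most $\log_2M$ generators, so there are at most $e^{Cr^2}$ choices of $I$. Fix an $I$ that serves at least $Ne^{-Cr^2}$ elements of $\Lambda$, and let $\mathcal T\subseteq\widehat I$ be the set of the corresponding $\tau$.

{\em Step 3: the group $I$ has few commutators.}
Each $\sigma\in\widehat H$ lies under at most $M$ elements of $\mathcal T$. So $H$ has at least $Ne^{-Cr^2}$ irreducible $I$-invariant representations of dimension at most $e^r$. By (ii), there are one such $\sigma$ and a set $S_1$ of at least $Ne^{-Cr^4}$ characters of $H$ such that $\sigma\chi$ is $I$-invariant for all $\chi\in S_1$.

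For $g\in I$ and $\chi\in S_1$, the conjugate character $\chi^g$ satisfies $\sigma\chi^g\cong\sigma\chi$. Hence $\chi^g\chi^{-1}$ occurs in $\sigma\otimes\bar\sigma$, which leaves at most $e^{2r}$ possibilities for it. Let $g_1,\dots,g_l$ generate $I$ modulo $H$, with $l\le\log_2M$. The homomorphism
$$\chi\mapsto(\chi^{g_1}\chi^{-1},\dots,\chi^{g_l}\chi^{-1})$$
takes at most $e^{2rl}$ values on $S_1$. Its kernel therefore has at least $Ne^{-Cr^4}$ elements. This kernel is the character group of $H/[H,I]$, and so $|[H,I]|\le e^{Cr^4}$.

In $I/[H,I]$, the image of $H$ is central and has index at most $M$. By (i), the commutator subgroup of this quotient has order at most $e^{Cr^2}$. Thus $|I'|\le e^{Cr^4}$. Applying (ii) to $I$, we find $Ne^{-Cr^4}$ elements of $\mathcal T$ in one orbit. This proves the lemma.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{main}(b)]
Let $E=E(\Sigma,Q)$ be the invariant subspace of the frame, and put $D=L^{-1}\log N$. The representations of dimension less than $D$ contribute at least $\mu N$ to $\dim E$. So $D>1$, and the set $\Lambda$ of such representations in the spectrum of $E$ has at least $\mu N/D^2$ elements. Apply Lemma~\ref{twists} with $r=\log(eD^2/\mu)$ to get $I$, $\tau$ and $S$. With $m=[G:I]$, we have $md_\tau<D$.

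Let $\chi\in S$ and $\rho=\Ind_I^G(\tau\chi)$. Choose a nonzero $w\in\ker Q_\rho$ and an isometry $V$ that intertwines $\tau\chi$ with $\rho|_I$. The function $f(g)=\ip{\rho(g)w}{Ve_1}$ is nonzero and lies in $E$. For $h\in I$,
$$f(ht_i)=\chi(h)\ip{\tau(h)V^*\rho(t_i)w}{e_1}.$$
Hence $\tilde\chi\phi_{v_\chi}\in E$ for some unit vector $v_\chi\in\C^{md_\tau}$.

The unit sphere of $\C^{md_\tau}$ has a $2^{-k}$-net with at most $(3\cdot2^k)^{2D}$ points. So there is a unit vector $v$ such that $|v_\chi-v|\le2^{-k}$ for at least $\alpha N$ characters $\chi\in S$, where
$$\alpha=e^{-Cr^4}(3\cdot2^k)^{-2D}.$$
We have $r^4\le CD\log^4(2/\mu)$. Therefore Lemma~\ref{cube}, with $n=N$, finds a $k$-cube among these characters provided that
$$Ck2^k\le L':=L/\log^4(2/\mu).$$
Take the largest such $k\ge1$. By Lemma~\ref{product}, the level of $E$ is at least $c(L'/\log L')^{0.15}\ge c(L')^{1/7}$. If there is no such $k$, then $L'$ is bounded, and the same estimate follows from $K\ge1$. This implies the theorem.
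\end{pf}

\subsection{The exponent $1/2$ is attained}\label{s:sharp}

Let $G=\Aff_\ell\times\Z_2^M$, where $\ell\ge5$ is prime and $L=M/(\ell-1)\ge1$. The representations of dimension $\ell-1$ are the products $\tau\chi$, where $\tau$ is fixed and $\chi$ is a character of $\Z_2^M$. They carry Plancherel mass $1-1/\ell$, and $\log N\le3M$. So Theorem~\ref{main}(a) gives a $G$-frame with $n\ge N/2$ and level at most $C\sqrt L\log^{5/2}(2L)$.

Conversely, let $E$ be invariant with $\dim E\ge N/2$. Its spectrum contains $\tau\chi$ for at least $2^M/4$ characters $\chi$. We repeat the last proof with $I=G$, applying Lemma~\ref{cube} with $n=2^M$. It gives a $k$-cube whenever $Ck2^k\le L$. Now take $\omega_j=1$ in the proof of Lemma~\ref{product}. The characters $\chi_1,\dots,\chi_k$ are independent signs, and $\phi_v$ depends only on the coordinate in $\Aff_\ell$. Hence $\|f_0\|_1\le1$, and the level of $E$ is at least $2^{k/2-1}$.

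Thus on these groups the best level $K$ of a frame of redundancy at most $2$ satisfies
$$c\sqrt{L/\log(2L)}\le K\le C\sqrt L\,\log^{5/2}(2L).$$
As $\ell$ varies, this covers the range from Kashin's bounded level to Bourgain's $\sqrt{\log N}$.

\end{document}
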